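# Adaptive Bet-Hedging in Whole Numbers: Rounding, Cycles and a Critical Time Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In the competitive approach to bet-hedging, the Kelly strategy is an equilibrium at every time horizon. Here we ask what happens when a strategy must divide $N$ indivisible units among $k$ phenotypes, giving at least one to each. We work in the horse-race model with i.i.d. environments, initial lineage sizes uniform on an interval starting at zero, and no extinction threshold. We show that a pure equilibrium is guaranteed exactly when there are two environments or the horizon $n$ is one generation, in which case competition selects the Jefferson–D'Hondt apportionment. Our main result concerns environment probabilities drawn uniformly from the simplex, with $k\to\infty$ and $N/k\to\infty$. With probability tending to one, there is no pure equilibrium if $4\le n\ll k\min(N,k^2)$, while the log-optimal rounding is the unique equilibrium if $n\gg k\min(N,k^2)$. Lengthening the horizon thus first destroys the pure equilibrium and later restores it.

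*Keywords: adaptive bet-hedging, Kelly gambling, competitive optimality, apportionment, intransitivity, finite time horizon.*

## 1. Introduction

> "God made the integers, all else is the work of man." – attributed to Leopold Kronecker (1823–1891)

A lineage that spreads its offspring over several phenotypes faces the same problem as a gambler who spreads a bankroll over several horses (Kelly, 1956; Cohen, 1966). The log-optimal solution is usually justified by its asymptotic growth (Breiman, 1961). It also has a finite-time justification: after a suitable randomization of initial wealth, no rival finishes ahead of it with probability above one half (Bell and Cover, 1980, 1988). Tal and Tran (2020) brought this argument into evolutionary theory, where it has the attraction that no particular horizon needs to be singled out.

Tal and Tran also observed that a finite lineage has only finitely many strategies, since individuals cannot be divided. The Kelly proportions must then be rounded. For two environments, they proposed that the equilibrium is the available strategy nearest to Kelly.

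There are, however, many ways to round a vector of proportions, as the history of parliamentary apportionment shows (Balinski and Young, 1982). In this work we ask which of them competition between lineages selects, and whether it selects any. We find that both answers depend on the horizon.

### 1.1 Background: The standard model

In each generation one of $k\ge2$ environments occurs, independently, with probabilities $p_1,\dots,p_k>0$. Phenotype $i$ multiplies by $o_i>0$ in environment $i$ and leaves no offspring otherwise. Over $n$ generations, a lineage with phenotype proportions $f$ grows by the factor
$$W_n(f)=\prod_{i=1}^k(o_if_i)^{H_i},\qquad H\sim \mathrm{Multinomial}(n,p).$$
Two lineages experience the same environments, and the payoff to the first is
$$M_n(f,g)=P\big(W_0W_n(f)>V_0W_n(g)\big).$$
Throughout, the initial sizes $W_0,V_0$ are independent and uniform on a common interval with left endpoint $0$. This is the randomization of Bell and Cover, and it gives the payoff formula in Tal and Tran's equilibrium proof. When all proportions are available, $f=p$ is the equilibrium for every $n$.

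## 2. Methods

### 2.1 The game with indivisible units

A strategy is now a vector $a$ of positive integers with sum $N$, representing the proportions $a/N$. As in Tal and Tran's model, $N$ fixes the resolution of the strategies, while lineage size remains a continuous variable. Positivity ensures that no environment is lethal.

The variable $\log(W_0/V_0)$ has density $e^{-|y|}/2$. The *advantage* of $b$ over $a$ is therefore
$$A_n(b,a):=2M_n(b,a)-1=E\,\Psi(X),\qquad \Psi(y)=\operatorname{sgn}(y)\,(1-e^{-|y|}),\tag{1}$$
where $X=\sum_iH_ix_i$ and $x_i=\log(b_i/a_i)$. We say that $b$ *beats* $a$ if $A_n(b,a)>0$.

The game is symmetric and constant-sum, so a pair of strategies is a pure Nash equilibrium exactly when both are *unbeaten*. We write $\Pi(k,N,n)$ for the probability that an unbeaten strategy exists when $p$ is uniformly distributed on the simplex. Up to an additive constant, the growth rate of $a$ is $G(a)=\sum_ip_i\log a_i$.

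### 2.2 The shortest and the longest horizons

For $n=1$, a strategy $a$ is unbeaten exactly when
$$\frac{p_i}{a_i+1}\le\frac{p_j}{a_j}\qquad\text{for all } i \text{ and all } j \text{ with } a_j\ge2\tag{2}$$
(Appendix B). This is the Jefferson–D'Hondt rule with a minimum of one seat, the environments playing the role of parties. Such a strategy always exists.

At the other extreme, fix $p$ and $N$ and suppose that $G$ has a unique maximizer. This strategy beats all others once $n$ is large. It is obtained by rescaling $p$ and rounding at the logarithmic means
$$\ell(m)=\frac1{\log(1+1/m)}\approx m+\frac12,$$
a known apportionment method (Theil and Schrage, 1977; Lauwers and Van Puyenbroeck, 2008). The two ends of the time scale thus select different rules.

### 2.3 Two environments

For $k=2$, the relation $A_n(b,a)\ge0$ is transitive at every horizon, even for a full fitness matrix. Every finite set of strategies therefore contains an unbeaten one, which is a neighbor of Kelly (Appendix C).

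It need not be the nearer neighbor. For fixed $n$ and $p_1=p$, the number $Np$ is rounded up when its fractional part exceeds
$$\theta_n(p)=\frac{E\,(H_1-np)_+^2}{np(1-p)},\tag{3}$$
and down otherwise, with an error $O(1/N)$ in the threshold. This threshold is the share of the binomial variance that lies above the mean. It equals $1-p$ at $n=1$ and tends to $1/2$ as $n\to\infty$.

For example, let $N=5$ and $p=0.32$. The nearest strategy is $(2,3)$, but $A_1((2,3),(1,4))=-0.01$. The equilibrium is $(1,4)$ for one generation and $(2,3)$ for two.

### 2.4 Cycles with three or more environments

Let $N=8$, $n=2$ and $p=(0.188,\,0.297,\,0.515)$. Summing Eq. (1) over the nine environment sequences gives the following advantages.

| Winner | Loser | Advantage |
|---|---|---|
| $(2,2,4)$ | $(1,3,4)$ | $0.000271$ |
| $(1,3,4)$ | $(1,2,5)$ | $0.003005$ |
| $(1,2,5)$ | $(2,2,4)$ | $0.001704$ |

Lemma 1 below excludes every other strategy except $(2,3,3)$, which loses to $(2,2,4)$. This game has no pure equilibrium.

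A finer resolution does not remove the phenomenon. For every $k\ge3$ and every $n\ge2$ we prove (Appendix D) that
$$\limsup_{N\to\infty}\Pi(k,N,n)<1.\tag{4}$$
Consequently, a pure equilibrium exists for all $p$ and $N$ if and only if $k=2$ or $n=1$.

### 2.5 The critical time horizon

Our main result identifies when failure is typical. Let $k\to\infty$ and $N/k\to\infty$, let $n$ depend arbitrarily on $k$, and put $n^*=k\min(N,k^2)$. Then
$$\Pi(k,N,n)\longrightarrow\begin{cases}0,&\text{if } n\ge4 \text{ and } n/n^*\to0,\\ 1,&\text{if } n/n^*\to\infty.\end{cases}\tag{5}$$
In the second case, with probability tending to one, the log-optimal rounding beats every other strategy. The proof occupies Appendices E–H.

The mechanism, for large $n$, is as follows. A mutant that moves one unit between two phenotypes has a skewed distribution of relative growth. The skewness favors the more common environment, and shifts the rounding boundary by an amount of order
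$$\beta=\min\{1,\ \sqrt{k/n},\ N/n\}.\tag{6}$$
About $k\beta$ phenotypes lie this close to a boundary, and $k\beta\to\infty$ exactly when $n/n^*\to0$. To resist all one-unit mutants, a strategy must then depart from the log-optimal rounding in many places. A mutant that reverses many of these departures at once averages out the skewness, and wins through its higher growth rate. No strategy resists both kinds of mutant.

## 3. Discussion

The horizon invariance of the Kelly equilibrium depends on the divisibility of the lineage. Kelly remains the correct first approximation, since every unbeaten strategy satisfies $|a_i-Np_i|\le1+kp_i$. The advantages involved can also be small: between neighboring strategies near Kelly they are $O(N^{-2})$ for fixed $p$ and $n$. Our results concern exact pure equilibria, and mixed equilibria always exist by the minimax theorem.

### 3.1 The finite payoff matrix of Tal and Tran

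Tal and Tran (2020) treat $k=2$ and state that the grid point nearest to Kelly solves the finite game. Their argument for this statement uses log-uniform initial sizes with a range that depends on $n$, and takes the nearest point to maximize growth on the grid. For uniform initial sizes, Section 2.3 confirms that a solution exists and corrects its location. They also state that their comparison without random initial sizes is transitive for two environments. We prove transitivity for the randomized comparison, and show that it does not extend to three.

### 3.2 Other approaches to competitive optimality and finiteness

The Bell–Cover theory has been extended to continuous time (Garivaltis, 2019) and to testing by betting (Ramdas, 2026). Long (2026) solves finite-horizon quantile problems, and Mendivil-Carboni et al. (2026) study bet-hedging under extinction in finite populations. These works address questions other than the rounding of strategies.

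The closest analogue of our question comes from source coding, where codeword lengths must be integers. Huffman codes are competitively optimal for dyadic sources (Cover, 1991), but cycles occur for other sources (Yamamoto and Itoh, 1995). Congero and Zeger (2024) prove that a source drawn uniformly from a large simplex has no competitively optimal code, with probability tending to one. Their game has one round and no initial randomization. In the present game the randomization guarantees a pure equilibrium for one round. The obstruction arises from repetition, and Eq. (5) gives the number of repetitions after which it disappears.

## 4. Conclusion

In the horse-race game with indivisible units and uniform initial sizes, competition selects Jefferson's rounding over one generation and the log-optimal rounding over sufficiently many. With many environments and many units per environment, these regimes are typically separated by a long range of horizons with no pure equilibrium. We have not determined the limit of $\Pi$ as $k\to\infty$ for $n=2,3$, or for $n$ proportional to $n^*$. Extending Eq. (5) to full fitness matrices also remains open.

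# Appendices

Below, $x$ is the random variable equal to $x_i$ with probability $p_i$, so $X$ is a sum of $n$ independent copies of $x$. The unit vectors are $e_i$, and $c,C$ are positive constants that may change from line to line. We repeatedly use
$$\big|\Psi(y)-y+\tfrac12y|y|\big|\le\tfrac16|y|^3.\tag{7}$$

## A. Comparing two strategies

This section gives two sufficient conditions for winning. The first is the argument of Bell and Cover.

**Lemma 1.** *If $b\ne a$ and $\sum_ip_ib_i/a_i\le1$, then $a$ beats $b$. Every unbeaten $g$ satisfies*
$$\frac{g_i-1}{p_i}<\frac{g_j+1}{p_j}\quad\text{for all } i,j,\tag{8}$$
*and $|g_i-Np_i|\le1+kp_i$ for all $i$.*

*Proof.* We have $\Psi(y)\le e^y-1$, strictly for $y>0$, and $P(X>0)>0$. Hence $A_n(b,a)<(Ee^x)^n-1\le0$.

Inequality (8) is trivial if $i=j$ or $g_i=1$. Otherwise $g-e_i+e_j$ does not beat $g$, so the first assertion gives $p_i/(g_i-1)>p_j/(g_j+1)$. By (8) there is a $T$ with $|g_i-Tp_i|\le1$ for all $i$, and summing gives $|T-N|\le k$. ∎

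**Lemma 2.** *There is an absolute constant $C_0$ such that $b$ beats $a$ whenever*
$$nEx>C_0\,\mathcal E,\qquad \mathcal E:=\min\Big\{\max_i|x_i|,\ \sqrt{nEx^4}\Big\}.$$

*Proof.* Put $\mu=nEx>0$, $s^2=n\operatorname{Var}x>0$ and $B=E|x-Ex|^3/\operatorname{Var}x$. Let $\Lambda=\log(W_0/V_0)$, which has variance $2$. If $\mu\ge2(1+s)$, Chebyshev's inequality gives $P(X+\Lambda\le0)<1/2$, as required.

Suppose that $\mu<2(1+s)$, and let $Z$ be an independent standard normal variable. The variable $sZ+\Lambda$ is symmetric and unimodal, with at least half its mass within $2(1+s)$ of zero. Therefore
$$E\Psi(\mu+sZ)=P(|sZ+\Lambda|<\mu)\ge\frac{\mu}{4(1+s)}.$$
Let $F$ be the distribution function of $(X-\mu)/s$ minus that of $Z$. The nonuniform Berry–Esseen theorem (Nagaev, 1965) states that $|F(y)|\le C(B/s)(1+|y|)^{-3}$, with $C$ absolute. Also,
$$E\Psi(X)-E\Psi(\mu+sZ)=-s\int\Psi'(\mu+sy)F(y)\,dy.$$
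Since $\Psi'\ge0$ has integral $2$, this is $O(B/s)$. Since $\int F=0$ and $\Psi'$ is $1$-Lipschitz, it is also $O(Bs)$. Its absolute value is thus at most $C\min(B,Bs)/(1+s)$. Finally, $B\le2\max|x_i|$, and Cauchy–Schwarz gives $Bs\le4\sqrt{nEx^4}$. ∎

## B. The equilibrium at the two extreme horizons

**Proposition 1.** *(i) For $n=1$, the unbeaten strategies are those satisfying (2), and at least one exists. (ii) If $p,N$ are fixed and $G$ has a unique maximizer, it beats every other strategy for all large $n$.*

*Proof.* By Eq. (1),
$$A_1(b,a)=\sum_ip_i\frac{b_i-a_i}{\max(a_i,b_i)}.\tag{9}$$
Taking $b=a+e_i-e_j$ shows that (2) is necessary. Conversely, assume (2) and let $\lambda=\max_ip_i/(a_i+1)$. The $i$th term of (9) is at most $\lambda(b_i-a_i)$, and these bounds sum to zero. To construct such an $a$, start from $(1,\dots,1)$ and repeatedly give a unit to an index maximizing $p_i/(a_i+1)$. Part (ii) follows from Lemma 2. ∎

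## C. Transitivity for two environments

In this section we allow a full fitness matrix with $o_{11}>o_{12}\ge0$ and $o_{22}>o_{21}\ge0$. The two growth factors are affine in the proportion $f$ of the first phenotype, one increasing and one decreasing. They are therefore constant multiples of $y$ and $1-y$, for an increasing affine function $y$ of $f$. The constants cancel in Eq. (1). We consider strategies with both factors positive, and identify them with points $y\in(0,1)$. We write $p=p_1$ and $H=H_1$.

**Proposition 2.** *For every $n$, the relation $A_n(y,z)\ge0$ is transitive. Every finite set of strategies has an unbeaten element, which is the closest to $p$ from the left or from the right. For fixed $n,p$ and uniformly in $\theta\in[0,1]$, as $h\to0$,*
$$A_n\big(p+(1-\theta)h,\ p-\theta h\big)=\frac{nh^2}{p(1-p)}\big(\theta-\theta_n(p)\big)+O(h^3).$$

*Proof.* We first show that
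$$y>z\ \text{ and }\ \partial_yA_n(y,z)\ge0\quad\Longrightarrow\quad A_n(y,z)>0.\tag{10}$$
Here $X=X(H)$ is an increasing affine function of $H$, and
$$\partial_yA_n(y,z)=\frac{E[e^{-|X|}(H-ny)]}{y(1-y)}.$$
Let $\pi$ be the law of $H$ reweighted by $e^{-|X|}$. The hypothesis says that $\pi$ has mean $ny'$ for some $y'\in[y,1)$. Let $\pi'$ be the $\mathrm{Binomial}(n,y')$ law.

We use the standard comparison for relatively log-concave laws (see Whitt, 1985). The ratio $\pi/\pi'$ is log-concave, so $\{\pi\ge\pi'\}$ is an interval of integers. Let $L$ be the chord of the convex function $e^{-X}$ over this interval, or its tangent if the interval is a point. Then $(\pi-\pi')(e^{-X}-L)\le0$ pointwise. The two laws have the same mean, so
$$E_\pi e^{-X}\le E_{\pi'}e^{-X}=\Big(y'\frac zy+(1-y')\frac{1-z}{1-y}\Big)^n\le1.$$
Now $e^{|X|}\Psi(X)\ge1-e^{-X}$, strictly when $X>0$. Thus $E_\pi[e^{|X|}\Psi(X)]>0$, which proves (10).

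By (10), once $A_n(y,z)\le0$ at some $y>z$, it is negative at all larger $y$. Exchanging the environments gives the mirror statement. Hence, for $y_1<y_2<y_3$,
$$A_n(y_1,y_2)\ge0\Rightarrow A_n(y_1,y_3)>0,\qquad A_n(y_3,y_2)\ge0\Rightarrow A_n(y_3,y_1)>0.$$
These implications exclude both orientations of a cycle on three distinct points, even with ties. The relation is complete, so it is transitive and has a maximal element in each finite set.

If $y<z\le p$ or $p\le z<y$, then $py/z+(1-p)(1-y)/(1-z)\le1$. So $z$ beats $y$, by the proof of Lemma 1. This locates the maximal element.

For the expansion, note that
$$EX=\frac{nh^2(\theta-1/2)}{p(1-p)}+O(h^3),\qquad X=\frac{h(H-np)}{p(1-p)}+O(h^2).$$
Substitute these in (7) and use $y|y|=2y_+^2-y^2$. ∎

## D. Cycles persist at fine resolutions

**Proposition 3.** *For every $k\ge3$ and $n\ge2$ there is $c>0$ such that, for all large $N$, a fraction at least $c$ of the simplex gives a game with a three-cycle and no unbeaten strategy.*

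*Proof.* Let $p$ range over a compact subset of the open simplex. By Lemma 1, only strategies $g=Np+O(1)$ can be unbeaten. For the mutant $g+e_i-e_j$ we have
$$N^2Ex=\frac{g_j-1/2}{p_j}-\frac{g_i+1/2}{p_i}+O(1/N),\qquad NX=S+O(1/N),$$
where $S=H_i/p_i-H_j/p_j$ and $ES^2=n/p_i+n/p_j$. By (7),
$$\frac{N^2}nA_n(g+e_i-e_j,g)=\frac{g_j}{p_j}-\frac{g_i+1}{p_i}-d_{ij}+O(1/N),\tag{11}$$
where
$$d_{ij}=\frac1{p_j}-\frac1nE\Big(\frac{H_j}{p_j}-\frac{H_i}{p_i}\Big)_+^2=-d_{ji}.$$

Define $p^0$ by $p_1=(1-\frac1{4(n-1)})\eta$ and $p_2=\dots=p_{k-1}=\eta$, and let $\eta\to0$. Bounded convergence gives $d_{ik}\to1-n$ for $i<k$, and symmetry gives $d_{ij}=0$ for $1<i,j<k$.

For $d_{1j}$ with $1<j<k$, an outcome with $H_1\ge1$ contributes only if $H_j\ge2$. Such outcomes contribute $O(\eta)$ in total. Moreover,
$$E[H_j^2;H_1=0]=np_j(1-p_1)^{n-1}+n(n-1)p_j^2(1-p_1)^{n-2}.$$
Therefore $d_{1j}=(n-1)(p_1/p_j-1)+O(\eta)\to-1/4$.

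Fix a small $\eta$. Put $\tau_i(m)=m/p_i$ for $i<k$ and $\tau_k(m)=m/p_k+n-1$. For $p$ near $p^0$ and large $N$, expression (11) is within $0.01$ of
$$\tau_j(g_j)-\tau_i(g_i+1)+\kappa_{ij},$$
where $\kappa_{1j}=-\kappa_{j1}=1/4$ for $1<j<k$, and all other $\kappa_{ij}$ vanish.

Suppose that an integer vector $z$ with sum $N-1$ satisfies, with $\tau=\tau_k(z_k+1)$,
$$\begin{gathered}\tau_1(z_1+1)-\tau\in(0.05,0.1),\qquad \tau-\tau_2(z_2+1)\in(0.05,0.1),\\ \tau_i(z_i)+1<\tau<\tau_i(z_i+1)-1\qquad(2<i<k).\end{gathered}\tag{12}$$
Then $z+e_1$ beats $z+e_2$, which beats $z+e_k$, which beats $z+e_1$.

Consider any other candidate $g$. If some $g_i<z_i$, choose $j$ with $g_j>z_j$. Otherwise $g=z+e_j$ with $2<j<k$, and we choose $i=k$. In both cases $\tau_j(g_j)-\tau_i(g_i+1)>0.9$, so $g$ is beaten.

Conditions (12) are open conditions on $p$ and $y=z-Np$, and do not otherwise involve $N$. At $p^0$ they have a real solution $y^0$. Adding a multiple of $p^0$ preserves them, so we may take $\sum y^0_i=-1$. They consequently hold whenever $p$ is near $p^0$ and within $c/N$ of one of the lattice points $(z-y^0)/N$. These balls occupy a fraction of the simplex that is bounded away from zero. ∎

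## E. The log-optimal rounding of a random environment distribution

From now on $k\to\infty$ and $\nu:=N/k\to\infty$. "With high probability" means with probability tending to one.

Set $\ell(0)=0$. The difference $\ell(m)-m$ increases from $0$ to $1/2$. The intervals $I(m)=[\ell(m-1),\ell(m)]$ therefore have lengths in $[1,3/2]$, tending to $1$.

Call $T$ a *multiplier* for $a$ if $q_i:=Tp_i\in I(a_i)$ for all $i$. In that case, for $\nu\ge2$,
$$a_i-1\le q_i\le a_i+\tfrac12,\qquad |T-N|\le k,\qquad p_i\le3a_i/N.$$
The *margin* $\rho_i<1$ is the distance from $q_i$ to the nearer endpoint of $I(a_i)$.

**Lemma 3.** *Let $T$ be a multiplier for $a$, and put $D_i(m)=m-a_i-q_i\log(m/a_i)$. Then $T(G(a)-G(b))=\sum_iD_i(b_i)$. Each unit step away from $a_i$ increases $D_i$ by at least $\rho_i$ times the absolute change in $\log m$, and also by at least $\rho_i/(a_i+1)$. With $x_i=\log(a_i/b_i)$,*
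$$D_i(b_i)\ge\rho_i\max\big\{|x_i|,\ \tfrac13a_i\min(|x_i|,x_i^2)\big\}.\tag{13}$$
*In particular, $a$ maximizes $G$.*

*Proof.* The identity follows from $\sum a_i=\sum b_i$. Next,
$$D_i(m+1)-D_i(m)=(\ell(m)-q_i)\log(1+1/m).$$
The $r$th step away from $a_i$ thus costs at least $\rho_i+r-1\ge r\rho_i$ times its logarithmic size. By convexity, it also costs at least as much as the first step, and hence at least $\rho_i/(a_i+1)$. Summing over steps gives $D_i(b_i)\ge\rho_i|x_i|$ and
$$D_i(b_i)\ge\rho_i\int_{a_i}^{b_i}\frac{y-a_i}y\,dy=\rho_ia_i(e^{-x_i}-1+x_i).$$
Finally, $e^y-1-y\ge\frac13\min(|y|,y^2)$ for all real $y$. ∎

Represent a uniform $p$ as $p_i=w_i/\sum_jw_j$, with independent standard exponentials $w_i$. As $t$ increases, the integers $a_i=\min\{m\ge1:tw_i\le\ell(m)\}$ almost surely increase one at a time. Let $t$ be the last time at which they sum to $N$, and let $J$ be the index with $tw_J=\ell(a_J)$. Then $T=t\sum w_i$ is a multiplier for $a$, with $q_i=tw_i$. From now on $a$ denotes this strategy.

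**Lemma 4.** *(i) In probability, $t/\nu\to1$ and the empirical law of the $a_i/\nu$ tends to the standard exponential law. For fixed $\varepsilon>0$, with high probability,*
$$\sum_i\sqrt{\nu/a_i}\le3k,\qquad\sum_{i:\,a_i<\varepsilon\nu}\sqrt{\nu/a_i}\le5\sqrt\varepsilon\,k.$$
*(ii) Given $(a,t,J)$, the $q_i$ with $i\ne J$ are independent, with densities proportional to $e^{-q/t}$ on $I(a_i)$. For $t\ge1$, these densities lie between two positive absolute constants, and $P(J=j\mid a,t)\le Ca_j/N$.*

*Proof.* We have $T/N\to1$, $\sum w_i/k\to1$ and $|a_i-tw_i|\le1$. This proves the two limits. With high probability, $a_i\ge\frac23tw_i\ge\nu w_i/2$ for all $i$. The two bounds follow from the law of large numbers, because $E\sqrt{2/w}<3$ and $E[\sqrt{2/w};\,w<2\varepsilon]\le4\sqrt\varepsilon$.

For (ii), change variables from $w$ to $(a,J,t,(q_i)_{i\ne J})$. The joint density is
$$\ell(a_J)\,t^{-k-1}\exp\Big(-\sum_iq_i/t\Big),\qquad q_i\in I(a_i),\quad q_J=\ell(a_J).$$
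It factorizes as claimed. Also, $P(J=j\mid a,t)$ is proportional to $\ell(a_j)e^{-\ell(a_j)/t}/\int_{I(a_j)}e^{-q/t}dq$, which is within absolute constant factors of $a_j$. ∎

## F. Equilibrium above the critical horizon

**Proposition 4.** *If $k\to\infty$, $N/k\to\infty$ and $n/n^*\to\infty$, then with high probability $a$ beats every other strategy.*

*Proof.* For a large absolute constant $K$, put
$$\beta_i=\begin{cases}KN/n,&N\le k^2,\\ K\sqrt{N/(na_i)},&N>k^2.\end{cases}$$
We first show that it suffices to find a multiplier with $\rho_i\ge\beta_i$ for all $i$. Let $b\ne a$ and $x_i=\log(a_i/b_i)$, and let $j$ maximize $|x_j|$. We apply (13) and $T\le2N$.

- If $N\le k^2$, then $nEx\ge\frac K2|x_j|$.
- If $N>k^2$ and $|x_j|\le1$, then $nEx\ge\frac K6\sum_i\sqrt{na_i/N}\,x_i^2\ge\frac K{6\sqrt3}\sqrt{nEx^4}$.
- If $N>k^2$ and $|x_j|>1$, then $\rho_j\ge\rho_j^2\ge\beta_j^2$ gives $nEx\ge\frac{K^2}6|x_j|$.

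In each case $a$ beats $b$ by Lemma 2.

By Lemma 4(i), $\sum\beta_i\to0$ in probability. Fix a small $\varepsilon>0$ and replace $T$ by $(1-\varepsilon/N)T$, which lowers $q_i$ by $\varepsilon q_i/N$.

An index $i\ne J$ can leave its interval, or end with margin below $\beta_i$, only if its original margin was at most $\beta_i+2\varepsilon a_i/N$. By Lemma 4(ii), the probability that this happens for some $i$ is at most $C\varepsilon+o(1)$.

With probability at least $1-C\varepsilon-o(1)$ we also have $a_J\ge\varepsilon\nu$. The new margin of $J$ is then at least $\varepsilon^2/k$, whereas $\beta_J=o(1/k)$. Letting $\varepsilon\to0$ completes the proof. ∎

## G. No equilibrium at growing horizons below the critical one

In this section $n\to\infty$ and $n/n^*\to0$, so $k\beta\to\infty$, with $\beta$ as in Eq. (6). By passing to subsequences, we may assume that $n/k$ is bounded or tends to infinity. Constants may depend on the subsequence.

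Given constants $\alpha$ and $\delta$, call

- $i$ a *receiver* if $8\alpha\nu\le a_i\le9\alpha\nu$ and $\ell(a_i)-q_i\in[\delta\beta/2,\delta\beta]$;
- $j$ a *donor* if $\alpha\nu\le a_j\le2\alpha\nu$ and $q_j-\ell(a_j-1)\in[\delta\beta/2,\delta\beta]$.

**Lemma 5.** *There are $\alpha\in(0,1]$ and $\delta\in(0,0.1]$ such that the following holds for large $k$. If $i$ is a receiver and $j$ a donor, every strategy $g$ with $g_i=a_i$ and $g_j=a_j$ is beaten by $g+e_i-e_j$.*

*Proof.* Here $X=uH_i-vH_j$, with $u=1/\ell(a_i)$ and $v=1/\ell(a_j-1)$. We have $u\le v/4$, $u\asymp v\asymp1/\nu$ and $p_iu\sim p_jv\sim1/N$. The margin conditions give
$$|EX|=\frac nT|q_iu-q_jv|\le2\delta\beta\,\frac{nv}N.\tag{14}$$

**The case $n/k$ bounded.** Choose $\alpha$ so small that $n(p_i+p_j)\le0.1$. Then
$$EX_-^2\ge v^2P(H_j=1,H_i=0)\ge0.9\,np_jv^2,\qquad EX_+^2\le u^2EH_i^2\le1.1\,np_iu^2,$$
and $E|X|^3=O(nv^3/k)=o(nv/N)$. By (7) and (14),
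$$E\Psi(X)\ge\frac{nv}N\big(0.45-0.14-2\delta-o(1)\big)>0.$$

**The case $r:=\sqrt{n/k}\to\infty$.** Take $\alpha=1$. The constants below do not depend on $\delta$. Put $s^2=\operatorname{Var}X\asymp r^2v^2$ and $\bar s=\min(1,s)$. Since $\beta\asymp\bar s/(rs)$, Eq. (14) becomes $|EX|\le C\delta s\bar s/r$. We use the Fourier representation
$$E\Psi(X)=\frac2\pi\int_0^\infty\frac{E\sin(\xi X)}{\xi(1+\xi^2)}\,d\xi.\tag{15}$$

The variance of $x$ is of order $v^2/k$. Its third central moment is $(1+o(1))(p_iu^3-p_jv^3)$, which is negative and of order $v^3/k$. Its fourth central moment is $O(v^4/k)$. Expanding the logarithm of its characteristic function, we find a constant $\xi_0>0$ such that, for $0<\xi\le\xi_0/v$,
$$Ee^{\mathrm i\xi X}=R\,e^{\mathrm i(\xi EX+\Theta)},\qquad e^{-s^2\xi^2}\le R\le e^{-s^2\xi^2/4},\qquad 0<\Theta\asymp\frac{(s\xi)^3}r.$$
We split the integral (15) into three ranges.

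For $s\xi\le r^{1/4}$, we have $\Theta\le1$, so $\sin(\xi EX+\Theta)\ge\Theta/2-\xi|EX|$. The positive term contributes at least $c\bar s^2/r$, as is seen from $1/2\le s\xi\le1$ alone. The negative term costs at most
$$|EX|\int_0^\infty\frac{e^{-s^2\xi^2/4}}{1+\xi^2}\,d\xi\le C|EX|\frac{\bar s}s\le C\delta\frac{\bar s^2}r.$$

For $r^{1/4}/s<\xi\le\xi_0/v$, the absolute contribution is at most $\bar s^2\int_{r^{1/4}}^\infty e^{-y^2/4}\,dy/y=o(\bar s^2/r)$.

For $\xi>\xi_0/v$, we use
$$|Ee^{\mathrm i\xi x}|^2\le1-2p_j(1-p_i-p_j)(1-\cos v\xi).$$
Hence $|Ee^{\mathrm i\xi X}|\le\exp(-cr^2(1-\cos v\xi))$. This bound has integral $O(1/(rv))$ over each period. Summing over periods against the weight $\xi^{-3}$ gives $O(v^2/r)$. This is $o(\bar s^2/r)$, because $v\to0$ and $s/v\to\infty$.

For small $\delta$, the integral (15) is therefore positive. ∎

**Proposition 5.** *If $k\to\infty$, $N/k\to\infty$, $n\to\infty$ and $n/n^*\to0$, then $\Pi(k,N,n)\to0$.*

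*Proof.* By Lemma 4, there is $c_1>0$ such that, with high probability, there are at least $4h$ receivers and $4h$ donors, where $h=\lceil c_1k\beta\rceil$. Suppose that $g$ is unbeaten, and call $i$ *displaced* if $g_i\ne a_i$.

*Step 1: many coordinates are displaced.* By Lemma 5, all receivers or all donors are displaced. So there is a set $\mathcal F$ of $2h$ indices displaced in the same direction, each with $\alpha\nu\le a_i\le9\alpha\nu$ and $\rho_i\ge\delta\beta/2$. The total displacement in the opposite direction is at least $2h$.

*Step 2: displacements are limited.* By (8), for any $i$ and $j$,
$$g_i>a_i\ \Rightarrow\ g_j+1>\frac{q_ja_i}{a_i+1/2},\qquad g_i<a_i\ \Rightarrow\ g_j-1<\frac{q_ja_i}{a_i-1}.$$
If $i$ and $j$ are displaced in opposite directions, it follows that
$$|g_j-a_j|\le2+3a_j/a_i.\tag{16}$$
The first implication also gives $g_j>\frac23q_j-1$ for every $j$. Thus $g_j\ge a_j/2$ whenever $a_j\ge10$.

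*Step 3: rare environments carry little of the displacement.* Let $0<\varepsilon\le\alpha/3$ and fix $i\in\mathcal F$. Suppose that $j$ is displaced in the opposite direction and $a_j<\varepsilon\nu$. By (16), $|g_j-a_j|\le3$.

Consider the mutant of $g$ that moves coordinates $i$ and $j$ one step towards $a$. With absolute constants, it has $|x_j|\asymp1/a_j$ and $|x_i|\le C/a_i$, and hence $Ex^4\le C/(Na_j^3)$. Lemma 3 gives $Ex\ge c\rho_j/(Na_j)$. Since this mutant does not beat $g$, Lemma 2 implies
$$\rho_j\le C\min\Big\{1,\ \frac Nn,\ \sqrt{\frac N{na_j}}\Big\}\le C\beta\sqrt{\nu/a_j}.\tag{17}$$

Condition (17) does not involve $g$. Given $(a,t,J)$, the number of $j\ne J$ with $a_j<\varepsilon\nu$ that satisfy it is a sum of independent indicators. By Lemma 4, its conditional mean is at most $C\sqrt\varepsilon\,k\beta$ with high probability. Fix $\varepsilon$ so that this is at most $h/4$. Since $h\to\infty$, with high probability there are at most $h/3$ such indices, including $J$. They carry at most $h$ units of displacement.

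*Step 4: a winning mutant.* At least $h$ units of opposite displacement therefore lie on indices with $a_j\ge\varepsilon\nu$. Form $b$ from $g$ by undoing $h$ of these units and moving $h$ coordinates in $\mathcal F$ one step towards $a$. Let $x_j=\log(b_j/g_j)$.

By Step 2, every changed coordinate satisfies $|x_j|\le2|b_j-g_j|/a_j\le C/\nu$. It follows that $E|x|\le12h/N$ and $Ex^4\le C\beta/\nu^4$. By Lemma 3, each step in $\mathcal F$ lowers $\sum D_i$ by at least $c\beta/\nu$, and no other step raises it. Thus
$$nEx\ge\frac{cn\beta^2}{\nu^2},\qquad\mathcal E\le\frac C{\nu^2}\min\{\nu,\sqrt{n\beta}\}.$$
According as $\beta$ equals $1$, $\sqrt{k/n}$ or $N/n$, the ratio $nEx/\mathcal E$ is at least $c\sqrt n$, $c\sqrt{k\beta}$ or $ck\beta$. It tends to infinity in every case. By Lemma 2, $b$ beats $g$, a contradiction. ∎

## H. No equilibrium at a fixed horizon of four or more generations

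**Proposition 6.** *If $n\ge4$ is fixed, $k\to\infty$ and $N/k\to\infty$, then $\Pi(k,N,n)\to0$.*

*Proof.* *Step 1: two test functions.* Let $\gamma(dw)=we^{-w}dw$ on $(0,\infty)$. For $u_\pm\ge0$ with $\int u_\pm\,d\gamma=1$, define
$$Q_1=\iint\Psi\Big(\log\frac{w'}w\Big)u_+(w)u_-(w')\,\gamma(dw)\gamma(dw'),\qquad Q_2=\frac12\int(u_+^2+u_-^2)\,d\gamma.$$
For $u_+=4e^{-w}$ and $u_-=w/2$ we get $Q_2=\frac12(\frac{16}9+\frac32)=\frac{59}{36}$. Under the product law in $Q_1$, the variable $y=2w/(2w+w')$ has density $12y(1-y)^2$. Hence
$$Q_1=\int_0^{2/3}6y(1-y)(2-3y)\,dy+\int_{2/3}^112(1-y)^2(2-3y)\,dy=\frac{16}{27}-\frac1{27}=\frac59.$$
Thus $(n-1)Q_1\ge\frac{60}{36}>Q_2$. By approximation, we may take $u_\pm$ continuous and supported in some $[1/K,K]$, still normalized and with $(n-1)Q_1>Q_2$.

*Step 2: equidistribution.* Put $\omega_i=kp_i$. By Lemma 4, the empirical law of $(\omega_i,\,q_i\bmod1)$ converges in probability to the product of the exponential and uniform laws. It suffices to treat a deterministic sequence of vectors $p$ with this convergence.

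For any $T'=N+O(k)$, the pairs $(\omega_i,\,T'p_i\bmod1)$ have the same limit. Indeed, $T'p_i=q_i+\omega_i(T'-T)/k$. Along a subsequence on which $(T'-T)/k$ converges, this is in the limit a shear, which preserves the product law.

Suppose, for a contradiction, that an unbeaten $g$ exists along a subsequence. Let $\mathcal B=\{i:1/K\le\omega_i\le K\}$. By Lemma 1, $g_i=\nu\omega_i+O(1)$ on $\mathcal B$.

*Step 3: $g$ is nearly a Jefferson rounding on $\mathcal B$.* Define
$$\mathcal K(y_1,\dots,y_n)=\Big(\sum_ly_l\Big)\Big|\sum_ly_l\Big|-\sum_ly_l|y_l|.$$
Checking two variables and using induction gives $|\mathcal K|\le2\sum_{l<l'}|y_ly_{l'}|$. By (7), with independent copies $x^{(l)}$ of $x$,
$$A_n(b,g)=nA_1(b,g)-\tfrac12E\mathcal K(x^{(1)},\dots,x^{(n)})+O(E|x|^3).\tag{18}$$
For $b=g+e_i-e_j$ with $i,j\in\mathcal B$, the last two terms are $O(N^{-2}+N^{-1}\nu^{-2})=o(k/N^2)$. Since $g$ is unbeaten, Eq. (9) gives $g_j/p_j\le(g_i+1)/p_i+o(k)$, uniformly on $\mathcal B$.

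Set $T'=\max_{j\in\mathcal B}g_j/p_j=N+O(k)$. The remainders $r_i=T'p_i-g_i$ then lie in $[0,1+o(1)]$ for $i\in\mathcal B$. By Step 2, the counting measure of these pairs $(\omega_i,r_i)$, divided by $k$, tends to $e^{-w}dw\,dr$ on $[1/K,K]\times[0,1]$.

*Step 4: a winning mutant.* For a small fixed $\eta>0$, consider the disjoint sets
$$\mathcal B_+=\{i\in\mathcal B:1-r_i<\eta\omega_iu_+(\omega_i)\},\qquad\mathcal B_-=\{i\in\mathcal B:r_i<\eta\omega_iu_-(\omega_i)\}.$$
Each has $(\eta+o(1))k$ elements. Discard $o(k)$ indices to equalize their sizes. Form $b$ from $g$ by adding a unit on $\mathcal B_+$ and removing a unit on $\mathcal B_-$. By (9),
$$\nu^2A_1(b,g)=-\frac{\nu^2}{T'}\Big(\sum_{\mathcal B_+}\frac{1-r_i}{g_i+1}+\sum_{\mathcal B_-}\frac{r_i}{g_i}\Big)\longrightarrow-\eta^2Q_2.$$

The variable $\nu x$ is bounded and converges in law. Its limit takes the value $\pm1/w$ with weight $\eta wu_\pm(w)\gamma(dw)$, and is zero otherwise. The function $\mathcal K$ vanishes unless at least two arguments are nonzero, and three or more are nonzero with probability $O(\eta^3)$. With exactly two nonzero arguments,
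$$ww'\,\mathcal K\Big(\frac1w,\frac1{w'}\Big)=2=-ww'\,\mathcal K\Big(-\frac1w,-\frac1{w'}\Big),\qquad ww'\,\mathcal K\Big(\frac1w,-\frac1{w'}\Big)=-2\Psi\Big(\log\frac{w'}w\Big).$$
The contributions with equal signs cancel, so $\nu^2E\mathcal K\to-4\binom n2\eta^2Q_1+O(\eta^3)$. By (18),
$$\nu^2A_n(b,g)\longrightarrow n\eta^2\big((n-1)Q_1-Q_2\big)+O(\eta^3).$$
This is positive for small $\eta$, a contradiction. ∎

**Corollary 1.** *Eq. (5) holds whenever $k\to\infty$ and $N/k\to\infty$.*

*Proof.* The second case is Proposition 4. In the first case, every subsequence has a further subsequence on which $n$ tends to infinity or is constant. Apply Proposition 5 or Proposition 6, respectively. ∎

## References

Balinski, M. L. and Young, H. P. (1982). *Fair Representation: Meeting the Ideal of One Man, One Vote*. Yale University Press.

Bell, R. M. and Cover, T. M. (1980). Competitive optimality of logarithmic investment. *Mathematics of Operations Research*, 5(2):161–166.

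Bell, R. and Cover, T. M. (1988). Game-theoretic optimal portfolios. *Management Science*, 34(6):724–733.

Breiman, L. (1961). Optimal gambling systems for favorable games. *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, 1:65–78.

Cohen, D. (1966). Optimizing reproduction in a randomly varying environment. *Journal of Theoretical Biology*, 12(1):119–129.

Congero, S. and Zeger, K. (2024). Competitive advantage of Huffman and Shannon-Fano codes. arXiv:2311.07009.

Cover, T. M. (1991). On the competitive optimality of Huffman codes. *IEEE Transactions on Information Theory*, 37(1):172–174.

Garivaltis, A. (2019). Game-theoretic optimal portfolios in continuous time. arXiv:1906.02216.

Kelly, J. L., Jr. (1956). A new interpretation of information rate. *Bell System Technical Journal*, 35:917–926.

Lauwers, L. and Van Puyenbroeck, T. (2008). Minimally disproportional representation: generalized entropy and Stolarsky mean-divisor methods of apportionment. Discussion paper, KU Leuven.

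Long, C. D. (2026). Exact finite-horizon quantile Kelly for repeated multi-outcome events. arXiv:2604.17577.

Mendivil-Carboni, M., Mazo, J. J., and Dinis, L. (2026). Evolutionary adaptation through bet-hedging in finite populations under fluctuating environments. arXiv:2607.27983.

Nagaev, S. V. (1965). Some limit theorems for large deviations. *Theory of Probability and Its Applications*, 10(2):214–235.

Ramdas, A. (2026). Competitive optimality in testing by betting via Bell-Cover randomization. arXiv:2609.35714.

Tal, O. and Tran, T. D. (2020). Adaptive bet-hedging revisited: considerations of risk and time horizon. *Bulletin of Mathematical Biology*, 82:50.

Theil, H. and Schrage, L. (1977). The apportionment problem and the European Parliament. *European Economic Review*, 9:247–263.

Whitt, W. (1985). Uniform conditional variability ordering of probability distributions. *Journal of Applied Probability*, 22(3):619–633.

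Yamamoto, H. and Itoh, T. (1995). Competitive optimality of source codes. *IEEE Transactions on Information Theory*, 41(6):2015–2019.
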